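\documentclass[]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact peptide design with the normalized Generic String kernel: tractable and hard cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor built on the Generic String (GS) kernel can be maximized over all peptides of length $l$ by a longest path computation, but it tends to reward repeats. Normalizing the kernel corrects this bias and couples every residue with every other. The resulting design problem was conjectured to be NP-hard.

We show that it can be solved exactly in $l^{O(\log^2 l)}$ operations under three conditions: the alphabet and hyper-parameters are fixed, with $k$-mer length at least two; no amino acid is equidistant from two others in the descriptor space; and some peptide has a positive prediction. In this setting the conjecture is false unless NP has quasi-polynomial algorithms. Under the first two conditions, the peptide nearest to a given point of the feature space is found exactly in $l^{4+o(1)}$ operations. Both results rest on the fact that nearly optimal peptides show only linearly many words in a window.

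For a prescribed length, we also prove the conjecture in two cases. With at least three letters, the problem is NP-hard for everywhere negative predictors. With at least six letters and the positional bandwidth as part of the input, it is NP-hard under randomized Turing reductions, even when the optimum is positive.
\end{abstract}

\section{Introduction}
A bioactivity predictor is useful for drug design only if one can find the peptides that it ranks highest. \citet{source} solved this problem for predictors based on the GS kernel of \citet{gs}. Such a predictor is a sum of terms that each depend on $k$ consecutive residues, so its maximum is a longest path in a layered De Bruijn graph.

Unfortunately, repetitive peptides have long feature vectors, which inflates their predictions. \citet{conj} observed this bias and corrected it by dividing the prediction by the norm of the feature vector. The norm involves all pairs of positions, so the graph no longer applies. They conjectured that the normalized problem is NP-hard and proposed a branch and bound search. \citet{icml} developed this search for what they called the hard pre-image problem of string kernels. The same norm appears in structured output prediction, where one seeks the string nearest to a predicted feature vector. Eulerian paths recover a string from its exact $k$-mer counts \citep{cortes}, but they do not find a nearest string in general. To our knowledge, no exact algorithm with a subexponential bound in $l$ was known for either GS problem at a positive, finite positional bandwidth.

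One can discard the interactions between distant positions and apply dynamic programming to what remains. This gives good approximations, but the number of states is exponential in the range that is kept. An exact answer may depend on every range.

We show that only linearly many of these states are needed, provided that the hyper-parameters are fixed and the amino acid distances have no ties. Two peptides that share a stretch of residues can be crossed over there, and the sign of the resulting change is decided by the two mismatches that border the stretch. Hence, among four ways of choosing the bordering residues, at least one is absent from the nearly optimal peptides. This yields a polynomial algorithm for the nearest peptide. It also yields a quasi-polynomial algorithm for the normalized problem whenever its optimum is positive. Finally, we show that the normalized problem becomes hard, for a prescribed length, if either the positivity or the fixed bandwidth is given up.

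\section{Approach}
\subsection{The Generic String kernel}
Let $\A$ be an alphabet of amino acids and $\psi$ an injective encoding of their physico-chemical properties. Throughout, $k\ge2$ and $0<\sigma_p,\sigma_c<\infty$. Put
\[
\kappa(a,b)=e^{-\|\psi(a)-\psi(b)\|^2/2\sigma_c^2},\qquad q=e^{-1/2\sigma_p^2}.
\]
The matrix $\kappa$ is positive definite, so $\kappa(a,b)=\ip{\phi(a)}{\phi(b)}$ for linearly independent unit vectors $\phi(a)$. The $p$-mers that start at position $i$ of a peptide $x$ are described by
\[
v_i(x)=\bigoplus_{p=1}^k\phi(x_i)\otimes\cdots\otimes\phi(x_{i+p-1}),
\]
where a summand is zero if it runs past the end of $x$. The GS kernel is
\begin{equation}\label{eq:gs}
GS(x,x')=\sum_{i,j}q^{(i-j)^2}\ip{v_i(x)}{v_j(x')}.
\end{equation}
The matrix $(q^{(i-j)^2})$ is also positive definite. Thus \eqref{eq:gs} is an inner product between the sequences $v(x)=(v_i(x))_i$ and $v(x')$, and we denote its norm by $\|\cdot\|_q$.

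Write $Q(x)=GS(x,x)$ and $U=kl^2$. Since $0<\ip{v_i(x)}{v_j(x')}\le k$, we have $1\le Q\le U$ on $\A^l$. For $w\ge k$, let $Q_w$ be the part of $Q$ with $|i-j|\le w-k$. Each of its terms depends on at most $w$ consecutive residues, and
\begin{equation}\label{eq:trunc}
Q_w\ge1,\qquad 0\le Q-Q_w\le Uq^{(w-k)^2}.
\end{equation}

We call the encoding \emph{tie-free} if $\kappa(a,c)\ne\kappa(b,c)$ for all $a\neq b$ and all $c$. Equivalently, no amino acid is equidistant from two others. This condition does not depend on $\sigma_c$, and it holds for all encodings outside a set of measure zero.

\subsection{The learned predictors}
Given training peptides $x^1,\dots,x^m$, kernel methods return a predictor $h(x)=\sum_j\beta_j\,GS(x^j,x)$ with weights of either sign. Any dependence on the target protein, and the norms of the training peptides, can be absorbed into the weights.

Call a function on $\A^l$, with $l\ge k$, \emph{local} if it is a sum of terms that each depend on $k$ consecutive residues. By \eqref{eq:gs}, every predictor is local and the tables of its terms are computable in polynomial time. This is the observation of \citet{source}. We assume that these tables are available.

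We count arithmetic operations and comparisons. When $q$, $\kappa$ and the weights are rational, our algorithms handle numbers of polynomial size, so the bounds also hold for bit complexity up to a polynomial factor. The hardness results concern rational data and use the following converse.

\begin{lemma}\label{lem:local}
Every local function on $\A^l$ is a GS predictor. Training peptides and weights for it can be computed in polynomial time for fixed $\A$ and $k$.
\end{lemma}
\begin{proof}
The tensors of the $k$-mers are linearly independent. A local function is therefore linear in $v(x)$, and it is represented by a vector in the span of the $v(x)$. Let $x^{[s,t]}$ equal $x$ on $[s,t]$ and a fixed letter elsewhere. For $t>k$,
\[
v(x^{[1,t]})-v(x^{[1,t-1]})=v(x^{[t-k+1,t]})-v(x^{[t-k+1,t-1]}).
\]
Hence the span is generated by the at most $l|\A|^k$ peptides that equal the fixed letter outside a window of length $k$. Their weights solve a linear system.
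\end{proof}

\subsection{The combinatorial search problems}
The squared distance from $v(x)$ to $\sum_j\beta_jv(x^j)$ is $Q(x)-2h(x)$ plus a constant. The \emph{nearest peptide problem} and the \emph{normalized design problem} are therefore
\begin{gather}
\min_{x\in\A^l}\ Q(x)-2h(x),\tag{P}\\
\max_{x\in\A^l}\ \frac{h(x)}{\sqrt{Q(x)}}.\tag{N}
\end{gather}
We call the objective of (N) the \emph{score}. \citet{conj} state their conjecture for the maximum over all lengths, while their algorithm works with a prescribed length. We treat both forms.

\begin{theorem}\label{thm:P}
Fix $\A$, a tie-free encoding, $k\ge2$, $\sigma_p$ and $\sigma_c$. For every predictor, Problem \textup{(P)} can be solved exactly in $l^{4+o(1)}$ operations.
\end{theorem}

\begin{theorem}\label{thm:N}
Under the same assumptions, if $h$ is positive somewhere on $\A^l$, then Problem \textup{(N)} can be solved exactly in $l^{O(\log^2l)}$ operations.
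\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:P}, suppose that the data are rational, of total size $N$, and that $h$ is positive on some training peptide. Then a peptide of maximal score over all lengths exists and can be found in time $N^{O(\log^2N)}$. In particular, this problem is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.
\end{corollary}

Both algorithms are deterministic. The next section proves these three statements.

\section{Methods}
\subsection{Crossing two peptides}
Suppose that $x$ and $x'$ differ at positions $s$ and $t$, with $t-s\ge2k$, and agree strictly between them. Their \emph{crossovers} are $y=x_{\le s}\,x'_{>s}$ and $y'=x'_{\le s}\,x_{>s}$. Put $d=t-s-k+1$ and
\begin{equation}\label{eq:theta}
\begin{split}
\theta={}&\big(\kappa(x_s,x_{s+d})-\kappa(x'_s,x_{s+d})\big)\prod_{e=1}^{k-2}\kappa(x_{s+e},x_{s+d+e})\\
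&\times\big(\kappa(x_{s+k-1},x_t)-\kappa(x_{s+k-1},x'_t)\big).
\end{split}
\end{equation}
This number depends only on the residues in $[s,t]$. It changes sign when $x_s$ and $x'_s$ are exchanged.

\begin{lemma}\label{lem:cross}
For every local function $f$, we have $f(x)+f(x')=f(y)+f(y')$. Moreover,
\[
Q(x)+Q(x')-Q(y)-Q(y')=2q^{d^2}(\theta+\xi),\qquad|\xi|\le\xi_d:=2k\sum_{e\ge1}(e+1)q^{2de}.
\]
The same estimate holds for $Q_w$ if $w\ge d+k$.
\end{lemma}
\begin{proof}
No window of length $k$ meets both $[1,s]$ and $[t,l]$, which gives the first claim. We have $v_i(y)=v_i(x)$ for $i\le s$ and $v_i(y)=v_i(x')$ for $i>s$, and symmetrically for $y'$. With $\Delta_i=v_i(x)-v_i(x')$, the left-hand side is therefore
\[
2\sum_{i\le s<j}q^{(j-i)^2}\ip{\Delta_i}{\Delta_j}.
\]
Now $\Delta_j=0$ for $s<j<s+d$, and only the $k$-mer component of $\Delta_{s+d}$ is nonzero. Thus $\ip{\Delta_s}{\Delta_{s+d}}=\theta$. For $e\geq1$ there are at most $e+1$ nonzero terms with $j-i=d+e$, and each has $|\ip{\Delta_i}{\Delta_j}|\le2k$.
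\end{proof}

\subsection{Counting the words of nearly optimal peptides}
For the rest of this section, the encoding is tie-free. The finitely many possible values of \eqref{eq:theta} then satisfy $|\theta|\ge\theta_0$ for a constant $\theta_0>0$. Since $\xi_d\to0$, there is a constant $g\ge2k$ such that $\xi_d\le\theta_0/2$ whenever $t-s\ge g$. Define
\[
C=|\A|^{g+2},\qquad\varepsilon_n=\theta_0q^{n^2}/3.
\]
An \emph{energy} is a function $E=Q+f$ with $f$ local. We denote its minimum by $E^\star$.

\begin{lemma}\label{lem:few}
For every energy and every $n\ge1$, the peptides with $E(x)\le E^\star+\varepsilon_n$ show at most $Cn'$ different words in any given window of length $1\le n'\le n$.
\end{lemma}
\begin{proof}
Let $X$ be the set of these peptides, and let $W(s,j)$ be the set of their words on $[s,j]$, where $j-s<n$. Fix two letters $a\ne b$. Call a word $u$ \emph{special} if both $au$ and $bu$ belong to $W(s,j)$.

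Suppose that two different special words $u,u'$ have the same first $g$ letters. Their first difference is at a position $t>s+g$. The pairs $(au,bu')$ and $(bu,au')$ have opposite values of $\theta$, so one of them has $\theta\ge\theta_0$. Extend this pair to peptides $x,x'\in X$. By Lemma~\ref{lem:cross}, and because $d<n$, their crossovers satisfy
\[
E(y)+E(y')\le2E^\star+2\varepsilon_n-\theta_0q^{d^2}<2E^\star,
\]
which is impossible. Hence each pair of letters has at most $|\A|^g$ special words.

A word of $W(s+1,j)$ with $p$ extensions in $W(s,j)$ is special for at least $p-1$ pairs of letters. Consequently,
\[
|W(s,j)|\le|W(s+1,j)|+\binom{|\A|}{2}|\A|^g.
\]
The lemma follows by induction from the empty window.
\end{proof}

The bound does not depend on $f$, and hence not on the training data. Counting words through their special factors is a standard method in combinatorics on words \citep{cassaigne}. Exchange arguments are also classical for one-dimensional lattice gases with convex repulsion \citep{hubbard}. Here they apply in the presence of arbitrary position-dependent terms.

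\subsection{Finding the nearest peptide}
We now lengthen the windows one residue at a time, and use Lemma~\ref{lem:few} to keep the De Bruijn graph narrow.

\begin{lemma}\label{lem:alg}
For any energy, one can compute in $l^{4+o(1)}$ operations a list of at most $Cl$ peptides that contains every $x$ with $E(x)\le E^\star+\varepsilon_l/3$.
\end{lemma}
\begin{proof}
Call these peptides \emph{good}. At stage $n=1,\dots,l$ we compute, for each window of length $n$, a list of words with two properties:
\begin{enumerate}
\item[(i)] it contains the word of every good peptide;
\item[(ii)] each of its words extends to a peptide with $E\le E^\star+\varepsilon_n$.
\end{enumerate}
By (ii) and Lemma~\ref{lem:few}, each list has at most $Cn$ words. Stage $l$ gives the required output.

Let $w_0=O(\sqrt{\log l})$ be the least positive integer with $Uq^{w_0^2}\le\theta_0/9$. At stage $n$, put $w=n+k+w_0$ and $E_w=Q_w+f$. By \eqref{eq:trunc},
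\[
0\le E-E_w\le\varepsilon_n/3.
\]
Let $Y$ be the set of peptides all of whose windows of length $n-1$ carry listed words. For $n=1$, take $Y=\A^l$. Then $Y$ contains all good peptides, so $M=\min_YE_w$ lies in $[E^\star-\varepsilon_n/3,E^\star]$. List a word of length $n$ if it has an extension $x\in Y$ with $E_w(x)\le M+2\varepsilon_n/3$. Every good peptide satisfies this inequality, which gives (i). Every $x$ that satisfies it has $E(x)\le E^\star+\varepsilon_n$, which gives (ii).

To carry out the stage, form a layered De Bruijn graph with one layer for each window of length $\min(w,l)$. Its vertices are the words on that window whose subwords of length $n-1$ are all listed. The paths through all layers correspond to the elements of $Y$, and $E_w$ is a path length. A layer has at most $Cn|\A|^{k+w_0+1}\le l^{1+o(1)}$ vertices, each of out-degree at most $|\A|$. Generating a vertex and the weights of its edges costs $l^{1+o(1)}$ operations, or $O(l^2)$ in the first layer. One forward and one backward pass give the shortest path through every vertex, and hence the new lists. A stage thus costs $l^{3+o(1)}$ operations.
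\end{proof}

Taking $f=-2h$ and evaluating the final list proves Theorem~\ref{thm:P}.

\subsection{Finding the peptide of maximal normalized bioactivity}\label{sec:norm}
Compute $\max h>0$ by the algorithm of \citet{source}, and rescale so that $\max h=1$. For $h(x)>0$, put $R(x)=h(x)^2/Q(x)$ and $\mu(x)=h(x)/Q(x)$. Then
\begin{equation}\label{eq:parabola}
2\mu h(x)-\mu^2Q(x)=R(x)-Q(x)\big(\mu-\mu(x)\big)^2.
\end{equation}
Let $x^\star$ solve (N), and write $R^\star=R(x^\star)$ and $\mu^\star=\mu(x^\star)$. We have $R^\star\ge1/U$, and so $1/U\le\mu^\star\le1$. For $\mu>0$, define
\[
G(\mu)=\max_x\big(2\mu h(x)-\mu^2Q(x)\big).
\]
Lemma~\ref{lem:alg} evaluates $G(\mu)$ through the energy $E^\mu=Q-2h/\mu$. By \eqref{eq:parabola},
\begin{equation}\label{eq:G}
R^\star-U(\mu-\mu^\star)^2\le G(\mu)\le R^\star.
\end{equation}

The algorithm is a bisection on $\mu$. Start with step $\delta=1$ and the single candidate $\mu=1$. At each level, evaluate $G$ on the candidates and keep those within $U\delta^2$ of the best value. Replace each survivor $\mu$ by $\mu$ and $\mu-\delta/2$, and halve $\delta$. Stop when $U^3\delta^2\le\varepsilon_l/3$, which takes $O(l^2)$ levels. Return the peptide of highest score in the lists that Lemma~\ref{lem:alg} gives for the last candidates.

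By \eqref{eq:G} and induction, $\mu=\lceil\mu^\star/\delta\rceil\delta$ survives at every level. For this candidate, $E^\mu(x^\star)$ exceeds the minimum by at most $U\delta^2/\mu^2\le U^3\delta^2$. Hence $x^\star$ is in one of the last lists, and the algorithm is correct.

As usual for such searches \citep{munos}, the cost is governed by the size of the nearly optimal set. Let
\[
Z(\delta)=\{\mu\in(0,1]:G(\mu)\ge R^\star-\delta^2\},
\]
and let $\nu(\delta)$ be the least number of intervals of length $\delta$ that cover it. The survivors at step $\delta$ lie in $Z(\sqrt{2U}\delta)$, so there are at most $(\sqrt{2U}+1)\,\nu(\sqrt{2U}\delta)$ of them.

To bound $\nu$ we use an argument of \citet{gusfield}. Consider a graph with at most $l$ layers of at most $B$ vertices, whose edge lengths are affine in $\mu$. The length of its longest path is a convex function of $\mu$ with at most $(2B)^{O(\log l)}$ linear pieces. Indeed, between two given vertices it is the maximum, over the middle layer, of sums of two such functions, so doubling the number of layers multiplies the bound by at most $2B$. \citet{nikolova} used such a bound to optimize ratios of the form (N) when both terms are additive along a path. Since $Q$ is not additive, we use a different graph at each precision.

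\begin{lemma}\label{lem:cover}
If $\delta\le\delta_0:=\min\{\varepsilon_1,1/(80U^3)\}$, then $\nu(\delta^2)\le l^{O(\log l)}\,\nu(\delta)$.
\end{lemma}
\begin{proof}
As $Z(\delta^2)\subseteq Z(\delta)$, it suffices to cover the part $J$ of $Z(\delta^2)$ that lies in one interval of length $\delta$. Fix $\mu_0\in J$. From $2\mu_0\ge G(\mu_0)\ge1/(2U)$ we get $\mu_0\ge1/(4U)$.

For each $\mu\in J$, let $x_\mu$ attain $G(\mu)$. Then $h(x_\mu)>0$, and \eqref{eq:parabola} gives $R(x_\mu)\ge R^\star-\delta^4$ and $|\mu-\mu(x_\mu)|\le\delta^2$. Thus $|\mu_0-\mu(x_\mu)|\le2\delta$, and
\[
2\mu_0h(x_\mu)-\mu_0^2Q(x_\mu)\ge R^\star-\delta^4-4U\delta^2\ge G(\mu_0)-5U\delta^2.
\]
All the $x_\mu$ are therefore within $80U^3\delta^2\le\delta$ of the minimum of the single energy $E^{\mu_0}$.

Choose $n\geq1$ with $\varepsilon_{n+1}<\delta\le\varepsilon_n$. Since $U\le1/\delta$, there is $w=O(n)$ with $Uq^{(w-k)^2}\le\delta^4$. A window of length $\min(w,l)$ splits into $O(1)$ windows of length at most $n$. By Lemma~\ref{lem:few}, the $x_\mu$ show $l^{O(1)}$ words on it. Let $Y$ be the set of paths of the layered De Bruijn graph on these words, and let
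\[
\widetilde G(\mu)=\max_{x\in Y}\big(2\mu h(x)-\mu^2Q_w(x)\big).
\]
By \eqref{eq:trunc}, $\widetilde G\le R^\star+\delta^4$ on $(0,1]$. Since $Y$ contains every $x_\mu$, we also have $\widetilde G\ge R^\star-\delta^4$ on $J$.

The function $\widetilde G(\mu)/\mu$ is a longest path length in a graph of polynomial width. Hence $\widetilde G$ is the maximum of $l^{O(\log l)}$ parabolas, each with leading coefficient at most $-1$. Each parabola is at least $R^\star-\delta^4$ on a possibly empty subinterval of $(0,1]$. If this subinterval has length $\lambda$, its midpoint shows that $\lambda^2/4\le2\delta^4$, so $\lambda\le3\delta^2$. These subintervals cover $J$.
\end{proof}

For $\delta\ge\delta_0^2$ we trivially have $\nu(\delta)=l^{O(1)}$. Every smaller $\delta\ge2^{-O(l^2)}$ is obtained from a number in $[\delta_0^2,\delta_0]$ by $O(\log l)$ squarings. Each level therefore has $l^{O(\log^2l)}$ survivors, which proves Theorem~\ref{thm:N}.

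\subsection{From one length to all lengths}
We now prove Corollary~\ref{cor}. Let $L$ be the largest training length, and let $r_0>0$ be the score of a training peptide. By rationality, $r_0\ge2^{-N^{O(1)}}$. Let $x$ have length $i>L+k$ and score at least $r_0$, so that $h(x)\ge r_0$. Deleting its last residue lowers $Q(x)\le ki^2$ by at least $1$. It changes $h$ by at most $\|\beta\|_1kLq^{(i-k-L)^2}$.

There is a computable $l_0=N^{O(1)}$ such that this last quantity is below $r_0/(4ki^2)$ for all $i>l_0$. The deletion then multiplies the score by at least $(1-\eta/4)\sqrt{1+\eta}>1$, where $\eta=1/(ki^2)$. It thus suffices to apply Theorem~\ref{thm:N} to every length up to $l_0$ at which $h$ takes a positive value. Lengths below $k$ are enumerated. \qed

\section{Results and Discussion}
We now examine two assumptions of Theorem~\ref{thm:N}: the positive optimum and the fixed bandwidth $\sigma_p$. Both reductions start from Exact Cover, which is NP-complete \citep{karp}. Given $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, one must choose some of these sets so that the number $n_t$ of chosen sets containing $t$ equals $1$ for every $t$.

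A \emph{scaffold} is a peptide made of blocks separated by fixed residues, in which each block takes one of two words that differ at \emph{every} position. The peptides of a scaffold are exactly those that use an allowed $2$-mer at each position. They can therefore be enforced by a large local penalty, which Lemma~\ref{lem:local} turns into part of a predictor.

\subsection{Predictors that are negative everywhere}
\begin{theorem}\label{thm:neg}
Fix $|\A|\ge3$, $k\ge2$ and any rational $\kappa$ and $q$, tie-free or not. Problem \textup{(N)} is NP-hard, already for predictors that are negative on all of $\A^l$.
\end{theorem}
\begin{proof}
Choose three letters $a,b,c$. Inside a long run of $b$, place two letters $c$ at distance $D$. Let $I(D)$ be the excess of $Q_w$ over its value when they are far apart. Apply Lemma~\ref{lem:cross} to this run and to the run without any $c$. Here $\theta=(1-\kappa(b,c))^2>0$, so for all large $D$ and all $w>D$,
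\[
\theta q^{(D-k+1)^2}\le I(D)\le3\theta q^{(D-k+1)^2}.
\]
We can thus choose $D_1<\dots<D_n=O(mn)$ such that the numbers $I_t=I(D_t)$ satisfy $I_t\ge4mI_{t+1}>0$, whatever $w>D_n$ is.

For each $S_j$, take two words $W_j,W'_j$ over $\{b,c\}$ of a common length $B$, each with $2|S_j|$ letters $c$. In $W'_j$ these letters are more than $w$ positions from each other and from the ends. In $W_j$ the same holds, except that they form one pair at distance $D_t$ for each $t\in S_j$. Block $j$ of the scaffold is $W_ja^B$ if $S_j$ is chosen and $a^BW'_j$ otherwise. The blocks are separated and flanked by $a^w$. The terms of $Q_w$ are translation invariant and span at most $w$ residues. Hence, on the scaffold,
\[
Q_w(x)=Q_0+\sum_tn_tI_t
\]
for a computable constant $Q_0$. Put $Q^\star=Q_0+\sum_tI_t$. An exact cover gives $Q_w=Q^\star$. Any other choice gives $|Q_w-Q^\star|\ge I_n/2$, because the first $t$ with $n_t\ne1$ dominates.

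On the scaffold, $Q_w$ is a sum of functions of the first letters of the blocks. There is therefore a local $h$ that equals $-(Q_w+Q^\star)$ on the scaffold and is so negative elsewhere that the optimum of (N) lies on the scaffold. There,
\[
\frac{h^2}{Q}=\Big(4Q^\star+\frac{(Q_w-Q^\star)^2}{Q_w}\Big)\frac{Q_w}{Q}.
\]
This is at most $4Q^\star$ for an exact cover. Otherwise it is at least
\[
\big(4Q^\star+I_n^2/(4U)\big)\big(1-Uq^{(w-k)^2}\big).
\]
Since $U$ and $Q^\star$ are polynomially bounded in $m,n,w$, a polynomial choice of $w$ makes this exceed $4Q^\star$. The optimal score is then at least $-2\sqrt{Q^\star}$ if and only if an exact cover exists.
\end{proof}

\subsection{The positional bandwidth as part of the input}
The longest path algorithm for the unnormalized predictor is polynomial uniformly in $\sigma_p$. We cannot expect the same for (P) or (N).

\begin{theorem}\label{thm:wide}
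Fix $|\A|\ge6$, $k\ge2$ and any rational $\kappa$, tie-free or not, and let the rational number $q$ be part of the input. Then Problem \textup{(P)}, and Problem \textup{(N)} restricted to instances with a positive optimum, are NP-hard under zero-error randomized Turing reductions.
\end{theorem}

When $\sigma_p$ is very large, two peptides are close if the positions of their $k$-mers have many equal moments. The proof, in the supplementary material, encodes Exact Cover in one moment of high order. It needs exponentially small differences between scores, and constant accuracy is much easier to reach.

\begin{theorem}
Fix $\A$, $k$, $\kappa$ and $\eta>0$, and let $q$ be part of the input. If the optimum of \textup{(N)} is positive, a peptide with at least $1-\eta$ times the optimal score can be found in polynomial time.
\end{theorem}
\begin{proof}
It suffices to reach $1-O(\eta)$ for small $\eta$. Put $s=\max\{1,\min\{\sigma_p,l\}\}$. Since $\ip{v_i}{v_j}\ge\min\kappa>0$, we have $Q=\Omega(ls)$. Cut the positions into segments of length $B=\max\{1,\lfloor\eta s\rfloor\}$. Define $\widetilde Q$ by evaluating each weight $q^{(i-j)^2}$ at the first positions of the two segments, and by dropping it if these are more than $s/\eta$ apart. The Gaussian has total variation $2$, so for each $i$ the rounding changes the weights by $O(B-1)$ in total. The dropped tail is $O(\eta s)$. Hence $\widetilde Q=(1\pm O(\eta))Q$.

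Dynamic programming maximizes $2\mu h-\mu^2\widetilde Q$ in polynomial time. Its state holds the last $k-1$ residues and the $p$-mer counts, $p\le k$, of the last $O(\eta^{-2})$ segments. Rescale so that $\max h=1$, and try every $\mu$ on a geometric grid of ratio $1+\eta$ covering $[1/(2U),2]$. By \eqref{eq:parabola} for $\widetilde Q$, one of the maximizers has the required score.
\end{proof}

\section{Conclusion and Outlook}
For fixed hyper-parameters and a tie-free encoding, the norm of the GS feature vector does not force an exponential search. The nearest peptide is computable in polynomial time, and the peptide of maximal normalized bioactivity in quasi-polynomial time when its score is positive. For a prescribed length, the conjectured hardness does hold for everywhere negative predictors and, under randomized reductions, for a bandwidth given in the input.

These are worst-case complexity results. The constant $C$ is large for twenty amino acids and grows quickly with $\sigma_p$, and we make no claim about practical speed. Three questions remain open. We do not know whether Theorem~\ref{thm:N} can be made polynomial. Lemma~\ref{lem:few} does not cover encodings with ties, including the limit $\sigma_c\to0$. Finally, Theorem~\ref{thm:wide} uses an exponentially large bandwidth, which leaves the case where $\sigma_p$ grows polynomially with $l$.

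\begin{thebibliography}{99}
\bibitem[Bennett and Peikert(2023)]{bennett}
H.~Bennett and C.~Peikert. Hardness of the (approximate) shortest vector problem: a simple proof via Reed--Solomon codes. \emph{APPROX/RANDOM}, 2023.
\bibitem[Borwein et~al.(1999)]{bek}
P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.
\bibitem[Cassaigne(1997)]{cassaigne}
J.~Cassaigne. Complexit\'e et facteurs sp\'eciaux. \emph{Bull. Belg. Math. Soc.}, 4, 1997.
\bibitem[Cortes et~al.(2005)]{cortes}
C.~Cortes, M.~Mohri and J.~Weston. A general regression technique for learning transductions. \emph{ICML}, 2005.
\bibitem[Gandikota et~al.(2018)]{ggg}
V.~Gandikota, B.~Ghazi and E.~Grigorescu. NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem[Gigu\`ere et~al.(2013a)]{gs}
S.~Gigu\`ere, M.~Marchand, F.~Laviolette, A.~Drouin and J.~Corbeil. Learning a peptide-protein binding affinity predictor with kernel ridge regression. \emph{BMC Bioinformatics}, 14:82, 2013.
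\bibitem[Gigu\`ere et~al.(2013b)]{source}
S.~Gigu\`ere, F.~Laviolette, M.~Marchand, D.~Tremblay, S.~Moineau, \'E.~Biron and J.~Corbeil. Improved design and screening of high bioactivity peptides for drug discovery. arXiv:1311.3573, 2013.
\bibitem[Gigu\`ere et~al.(2014)]{conj}
S.~Gigu\`ere, A.~Rolland, F.~Laviolette and M.~Marchand. On the string kernel pre-image problem with applications in drug discovery. arXiv:1412.1463, 2014.
\bibitem[Gigu\`ere et~al.(2015)]{icml}
S.~Gigu\`ere, A.~Rolland, F.~Laviolette and M.~Marchand. Algorithms for the hard pre-image problem of string kernels and the general problem of string prediction. \emph{ICML}, PMLR 37:2021--2029, 2015.
\bibitem[Gusfield(1980)]{gusfield}
D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.
\bibitem[Hubbard(1978)]{hubbard}
J.~Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. \emph{Phys. Rev. B}, 17, 1978.
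\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972.
\bibitem[Munos(2011)]{munos}
R.~Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{NIPS}, 2011.
\bibitem[Nikolova et~al.(2006)]{nikolova}
E.~Nikolova, J.~Kelner, M.~Brand and M.~Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. \emph{ESA}, 2006.
\end{thebibliography}

\section{Supplementary material}
We prove Theorem~\ref{thm:wide}. Assume an oracle for (P), or for (N) on instances with a positive optimum. The \emph{order} of a scalar or vector Laurent polynomial is the multiplicity of its root $z=1$. For a peptide $x$, put $V_x(z)=\sum_iv_i(x)z^i$.

Sets with equal moments have been used in hardness proofs for codes and lattices \citep{ggg,bennett}. Their existence follows from a classical pigeonhole argument \citep[see][]{bek}. We use the oracle itself to find them, and then assemble them into blocks whose two words differ everywhere.

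\subsection{Matching moments with the oracle}
\begin{lemma}\label{lem:oracle}
Given a scaffold and a peptide $x^0$ of the same length, one oracle call finds a peptide $x$ of the scaffold that maximizes the order of $V_x-V_{x^0}$.
\end{lemma}
\begin{proof}
Bounded lengths are handled by enumeration, so let $l$ be large. Take $q=1-2^{-l^2}=e^{-\epsilon}$. Let $h$ be $GS(x^0,\cdot)$ minus $2U$ for each forbidden $2$-mer. For both problems the optimum lies on the scaffold, where $h>0$.

Let $\Delta=v(x)-v(x^0)\ne0$, and let $r<l$ be the order of $V_x-V_{x^0}$. The moments $M_j=\sum_ii^j\Delta_i$ vanish for $j<r$, and $M_r\ne0$. Expanding the exponential and the powers of $i-j$ gives
\[
\|\Delta\|_q^2=\sum_{i,j}e^{-\epsilon(i-j)^2}\ip{\Delta_i}{\Delta_j}=\frac{\epsilon^r}{r!}\binom{2r}{r}\|M_r\|^2+O\big(l^2(\epsilon l^2)^{r+1}\big).
\]
The number $\|M_r\|^2$ is a positive rational with bounded denominator. Hence $\|\Delta\|_q^2=\epsilon^rl^{\pm O(l)}$, and a higher order gives a distance that is smaller by a factor $2^{\Omega(l^2)}$. This settles (P).

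On the scaffold, (N) minimizes $\min_\lambda\|u\|_q$, where $u=v(x^0)-\lambda v(x)$. By linear independence of the $\phi(a)$, there is a fixed vector $\mathbf 1$ with $\ip{\mathbf 1}{v_i(y)}=1$ for all $y$ and $i$. Then $\ip{\mathbf 1}{u_i}=1-\lambda$ for every $i$, and projecting onto $\mathbf 1$ gives $|1-\lambda|\le\|\mathbf 1\|\,\|u\|_q$. Consequently,
\[
\min_\lambda\|u\|_q\le\|\Delta\|_q\le\big(1+\|\mathbf 1\|\sqrt U\big)\min_\lambda\|u\|_q,
\]
so (N) also maximizes the order.
\end{proof}

Identify six letters with the pairs in $\mathbb Z_3\times\{0,1\}$, whose entries we call \emph{colour} and \emph{bit}. Put $o=(0,0)$. A \emph{switch} of type $\tau=(c_1,c_2,c_3)$ in state $\iota$ is the word
\[
(c_1,0)^k\,(c_2,\iota)^k\,(c_3,0)^k.
\]
Changing a switch at position $i$ from state $0$ to state $1$ adds $z^iF_\tau(z)$ to $V_x$, where $F_\tau$ depends only on the type. Its $1$-mer component shows that $F_\tau(1)\ne0$. The effects of disjoint switches add up.

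Call a nonzero polynomial \emph{$r$-null} if its coefficients lie in $\{0,\pm1\}$ and its order is at least $r$.

\begin{lemma}\label{lem:null}
Every set $I\subseteq\{1,\dots,N\}$ of size $n_0=r^2\lceil\log_2 2N\rceil+1$ contains the support of an $r$-null polynomial. With the oracle, one can be found in expected time polynomial in $N$ and $r$.
\end{lemma}
\begin{proof}
For $S\subseteq I$, the vector $(\sum_{i\in S}i^j)_{0\le j<r}$ takes at most $(2N)^{r^2}\le2^{n_0-1}$ values. With probability at least $1/2$, a uniformly random $S$ therefore shares this vector with some $S'\ne S$. Encode subsets by the states of switches of type $(0,0,0)$ at the positions $3ki$, $i\in I$, on a background of letters $o$. Let $x^0$ encode $S$. For each $i\in I$, apply Lemma~\ref{lem:oracle} with switch $i$ fixed in the opposite state and the other switches free. If a set $S'$ exists, one of these calls finds one, and $\sum_{i\in S}z^i-\sum_{i\in S'}z^i$ is $r$-null. Success can be checked, so we repeat until it occurs.
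\end{proof}

Now consider an instance of Exact Cover with $m,n\ge2$. By Lemma~\ref{lem:null}, find a polynomial $P$ with coefficients in $\{0,\pm1\}$ whose exact order $r$ exceeds $n\ln(mn)$. Then find an $(r+1)$-null polynomial $P'$. Normalize $P'$ to have constant term $1$, and let $D$ be its degree. Both degrees, and hence $r$, are polynomial in $m$ and $n$.

\subsection{Two colourings that differ everywhere}
\begin{lemma}\label{lem:colour}
With the oracle, one can find in expected polynomial time $\alpha,\alpha'\in\mathbb Z_3^N$ such that $\alpha_j\ne\alpha'_j$ for all $j$, the colour $0$ occurs in $\alpha$, and for each colour $c$ the polynomial
\[
\sum_{j:\alpha_j=c}z^j-\sum_{j:\alpha'_j=c}z^j
\]
has order greater than $r$.
\end{lemma}
\begin{proof}
Take $N=K^2$, and let $n_0$ be as in Lemma~\ref{lem:null} for order $r+1$. As $n_0$ is logarithmic in $K$, a polynomial $K$ satisfies $K>10D^3n_0^2$. Cut $\{1,\dots,N\}$ into $K$ intervals of length $K$. From each interval, repeatedly remove the support of an $(r+1)$-null polynomial until fewer than $n_0$ points remain. Call the removed supports \emph{groups} and the remaining points \emph{leftovers}. Each group has at most $n_0$ points and has coefficients of both signs.

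For each leftover $s$ in turn, choose a \emph{patch} $z^sP'(z^t)$ with $K\le|t|\le N/(2D)$. The sign of $t$ is chosen so that the support lies in $\{1,\dots,N\}$. We require its points other than $s$ to avoid all leftovers and all groups met by earlier patches. At most $2KDn_0^2$ points are forbidden, and each excludes at most $D$ values of $t$, so a choice exists. Since $|t|\ge K$, each group contains at most one patch point.

Define a colouring $\omega$ as follows. A patch point gets colour $1$ or $2$ according as its coefficient in the patch is $+1$ or $-1$. In a group with a patch point, the points that have the same sign as that point in the group's polynomial get its colour, and the others get $0$. In every other group, the two signs get colours $1$ and $0$.

Obtain $\alpha$ from $\omega$ by exchanging the two colours in every group. Obtain $\alpha'$ from $\omega$ by exchanging $1$ and $2$ on every patch. Each exchange alters the polynomial of a colour class by zero or by an $(r+1)$-null polynomial. A point in only a group, or in only a patch, changes in exactly one of $\alpha$ and $\alpha'$. A point in both has $\alpha_j=0\ne\alpha'_j$. Finally, every group contains colour $0$ in $\alpha$.
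\end{proof}

\subsection{Encoding Exact Cover}
Given $S\subseteq\{1,\dots,n\}$, we build a template $T$ that begins and ends with $o^k$. Number its positions starting from $2k$. It consists of letters $o$, except for the following disjoint switches.
\begin{itemize}
\item Number the types $\tau=0,\dots,26$. For each $\tau$, there is a family of switches of type $\tau$ at the positions $3k(D+1)^\tau e$, where $e\ne0$ ranges over the support of $P'$.
\item For each $t\in S$, there is a family of switches of type $(0,0,0)$ at the positions $s_t+3kte$, where $e$ ranges over the support of $P$. The offsets $s_t$ place these families further to the right, one after another.
\end{itemize}
A switch is in state $0$ if its coefficient is $+1$, and in state $1$ otherwise. The template has polynomial length. Write $T+c$ for the word obtained by adding $c$ to all its colours.

Let $y$ be the concatenation of the \emph{cells} $T+\alpha_1,\dots,T+\alpha_N$, with a spacer $o^k$ between consecutive cells. Define $u_S$ in the same way from $\alpha'$. We regard all these words as flanked by $o^k$. The cells contribute additively to $V$, so Lemma~\ref{lem:colour} shows that $V_y-V_{u_S}$ has order greater than $r$.

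We now modify some bits of $y$. The spacer after cell $j$ forms, with its neighbouring letters, a switch of type $(\alpha_j,0,\alpha_{j+1})$ in state $0$. This switch is at position $0$ in the numbering of cell $j+1$. Exactly one of the first $27$ families in that cell has the same type. Toggle this family together with the spacer. The change in $V$ is a multiple of $P'(z^{3k(D+1)^\tau})$ for some $\tau$, so it has order greater than $r$. Do this for every spacer. Finally, in one cell with $\alpha_j=0$, toggle the families of all $t\in S$. Call the result $u'_S$.

The words $u_S$ and $u'_S$ differ in colour throughout the cells and in bit throughout the spacers. They can therefore serve as a block of a scaffold. Wherever this block is placed,
\begin{equation}\label{eq:block}
V_{u'_S}(z)-V_{u_S}(z)=(z-1)^r\,\gamma\sum_{t\in S}t^r+O\big((z-1)^{r+1}\big),
\end{equation}
where $\gamma=(3k)^rF_{(0,0,0)}(1)\,P^{(r)}(1)/r!\ne0$ does not depend on $S$.

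Form a scaffold with one such block for each $S_j$, the word $u'_{S_j}$ meaning that $S_j$ is chosen. Append the fixed word $u_{\{1,\dots,n\}}$, and separate and flank all these words by $o^k$. Let $x^0$ choose no set, but carry $u'_{\{1,\dots,n\}}$ in the last place. By \eqref{eq:block}, a peptide $x$ of the scaffold makes the order of $V_x-V_{x^0}$ exceed $r$ if and only if
\[
\sum_{t=1}^n(n_t-1)\,t^r=0.
\]
For $2\le t\le n$ we have $t^r\ge e^{r/n}(t-1)^r>mn(t-1)^r$, so the largest $t$ with $n_t\ne1$ dominates this sum. The sum thus vanishes precisely for exact covers. One more application of Lemma~\ref{lem:oracle} decides the instance, and Theorem~\ref{thm:wide} follows. \qed

\end{document}
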